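# THE EXACT COST OF RELATIVE DERIVATIVE ERRORS IN STIFF SYMMETRIC LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Derivative matching with an asinh loss aims at relative accuracy in a stiff vector field. For scalar decay, relative accuracy is known to carry over to the fitted model at any rate. We determine how far this extends to systems $u'=-Au$ with $A$ symmetric positive semidefinite. Suppose $A$ has $n$ distinct positive eigenvalues, and a learned, possibly nonlinear, field has relative error at most $\varepsilon<1$ in every coordinate at every state. We prove that the squared rollout error never exceeds $(1-\varepsilon^2)^{-n}-1$ times the squared initial distance to equilibrium, whatever the rates are. This is the exact supremum for every $n$ and $\varepsilon$. Reversible reaction networks on $2^n$ species approach it, with learned fields whose equilibria and equilibrium Jacobians are exact. For dimension $d\ge2$, stiffness ratio $S$ and $\varepsilon\le1/2$, the worst case is $\exp(\Theta(\varepsilon^2\min\{d,1+\log S\}))-1$. When relative error is measured in norm and the dimension is unrestricted, we also find the exact exponent of $S$.

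## 1 INTRODUCTION

A neural ODE (Chen et al., 2018) replaces an unknown vector field $f$ by a learned field $\hat f$ and predicts with the rollout

$$\frac{d\hat u}{dt}=\hat f(\hat u),\qquad \hat u(0)=u_0. \tag{1}$$

The slopes of a stiff system span many orders of magnitude, so it is natural to fit each slope in proportion to its size. The paper *Overcoming Stiffness Barriers in Neural ODE Training* (Anonymous, 2027) does this by comparing slopes after an asinh transformation. Its Proposition 4 supports the choice on $u'=-au$: derivative targets with relative error $\varepsilon$ give a fitted rate with relative error at most $\varepsilon$, however large $a$ is.

In one dimension, a relative error only changes the speed along the correct path. In a system it also changes the direction, so a decaying fast mode can displace the slower ones. Each displaced mode later decays and displaces those that are slower still. How much error can this process accumulate?

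We answer the question for symmetric linear systems. We grant the learned field relative accuracy $\varepsilon$ at *every* state, so that optimization, sampling and identifiability play no part. Any remaining error is a limit of the accuracy criterion itself.

We make three contributions (cf. Section 3).

1. For $n$ distinct decay rates, the worst normalized squared rollout error is exactly $(1-\varepsilon^2)^{-n}-1$. The scalar guarantee therefore stays independent of the size of the rates, but deteriorates exponentially in their number. Section 4 describes the extremal systems.
2. For relative error in norm, fixed $\varepsilon$ and unrestricted dimension, the worst case grows with the stiffness ratio as $S^\gamma$, where $\gamma=(1-\sqrt{1-\varepsilon^2})/(1+\sqrt{1-\varepsilon^2})$.
3. For coordinatewise error $\varepsilon\le1/2$ in dimension $d\ge2$, the worst case tends to zero if and only if $\varepsilon^2\min\{d,1+\log S\}\to0$.

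## 2 RELATED WORK

Fronk & Petzold (2025) show that shooting loses sensitivity to fast rates. Derivative matching (Roesch et al., 2021) and asinh transformations (Döppel & Votsmeier, 2023) are two of the tools that Anonymous (2027) combines in response. The guarantees in that paper are scalar. For systems, Loya et al. (2025, Theorem 4) bound the rollout error of a learned semilinear model by Gronwall's inequality, with a factor exponential in $\|A\|t$. Rate-independent bounds are classical for the stationary law of a Markov chain under entrywise relative errors (O'Cinneide, 1993). Those errors are constant and conserve mass, whereas ours act on net derivatives and vary with the state.

Our rollouts are gradient flows with relative gradient error. Work on this error model in optimization mainly concerns convergence rates (de Klerk et al., 2020; Vernimmen & Glineur, 2025; Vasin & Gasnikov, 2026). For the distance between the exact and perturbed paths, the Łojasiewicz length argument (Absil et al., 2005) gives $\varepsilon\sqrt S/(1-\varepsilon)$ times the initial distance to equilibrium. The closest result we know is due to Gupta et al. (2021): the worst-case length of an *exact* quadratic gradient flow is $\Theta(\min\{\sqrt d,\sqrt{\log S}\})$. That result controls our error to first order in $\varepsilon$, and we borrow from it the use of geometrically spaced rates. It does not control the perturbed flow, which we show can travel exponentially farther.

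Several of our tools are established. Bounding reachable sets by Riccati equations with a scalar multiplier goes back to Schweppe (1968) and Savkin & Petersen (1995). Power weights in time are standard in maximal regularity (Auscher & Axelsson, 2011). The constant $\sqrt{1-\varepsilon^2}$ for a single rate is the Kantorovich–Wielandt angle (Horn & Johnson, 2013). Gaussian embeddings that lose a factor $2/\pi$ appear in proofs of Grothendieck's inequality (Rietz, 1974). To our knowledge, the exact law for $n$ rates, the multiplier that proves it and the extremal networks are new.

## 3 METHOD

We specify the test systems (3.1) and the accuracy granted to the learned field (3.2), and then state the results (3.3). All norms are Euclidean.

### 3.1 Symmetric test systems

Let $f(u)=-Au$, with $A\in\mathbb R^{d\times d}$ symmetric, positive semidefinite and nonzero. The *rates* of $A$ are its distinct positive eigenvalues. Its *stiffness ratio* is the largest rate divided by the smallest. Zero eigenvalues represent conservation laws.

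This class contains every closed first-order reaction network with detailed balance. If the concentrations $y$ have positive equilibrium $\pi$, then $u_j=y_j/\sqrt{\pi_j}$ satisfies such an equation, and the norm becomes the equilibrium-weighted one.

The true solution $u(t)=e^{-tA}u_0$ converges to the orthogonal projection $u_\infty$ of $u_0$ onto $\ker A$. For $u_0\ne u_\infty$, define the rollout error

$$\mathcal E=\sup_{t\ge0}\frac{\|\hat u(t)-u(t)\|^2}{\|u_0-u_\infty\|^2}. \tag{2}$$

### 3.2 Relative accuracy

Fix $0<\varepsilon<1$ and write

$$c=\sqrt{1-\varepsilon^2},\qquad \gamma=\frac{1-c}{1+c}.$$

For a locally Lipschitz field $\hat f$, we consider a coordinatewise and a normwise condition:

$$|\hat f_j(u)-f_j(u)|\le\varepsilon|f_j(u)|\quad\text{for all }u,j, \tag{C}$$

$$\|\hat f(u)-f(u)\|\le\varepsilon\|f(u)\|\quad\text{for all }u. \tag{N}$$

Condition (C) implies (N), and (N) ensures that rollouts exist for all time. Condition (C) is the analogue for systems of the hypothesis in Proposition 4 of Anonymous (2027), and it is unchanged by rescaling the coordinates.

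Condition (C) also makes the derivative matching residuals

$$r_j(u)=\operatorname{asinh}(\hat f_j(u)/\kappa_j)-\operatorname{asinh}(f_j(u)/\kappa_j)$$

uniformly small. Since $|\partial_s\operatorname{asinh}(e^sx)|\le1$, it gives $|r_j(u)|\le-\log(1-\varepsilon)$ at every state and for all scales $\kappa_j>0$.

The scalar conclusion about rates extends without loss. Suppose $\hat f$ satisfies (C) and has Jacobian $J$ at an equilibrium. Then $|((J+A)h)_j|\le\varepsilon|(Ah)_j|$ for all $h$, which forces $J=-DA$ with $D$ diagonal and $\|D-I\|\le\varepsilon$. The matrix $DA$ has the eigenvalues of $A^{1/2}DA^{1/2}$, which lies between $(1-\varepsilon)A$ and $(1+\varepsilon)A$. Every eigenvalue is thus recovered to relative error $\varepsilon$. Trajectories behave differently.

### 3.3 Rollout analysis

Our main result gives the worst case in terms of the number of rates.

**Proposition 1.** *Let $0<\varepsilon<1$ and $n\ge1$.*

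*(a) If $A$ has $n$ rates and $\hat f$ satisfies (N), then*

$$\mathcal E\le(1-\varepsilon^2)^{-n}-1. \tag{3}$$

*(b) The bound cannot be lowered, even under (C). In dimension $2^n$ there are matrices with $n$ rates, initial states, and smooth fields satisfying (C) for which $\mathcal E$ is arbitrarily close to the bound. These fields equal $f$ in a neighborhood of $\ker A$. Under (N), dimension $n+1$ suffices.*

The worst normalized distance $\sqrt{\mathcal E}$ is thus about $\varepsilon\sqrt n$ while $n\ll\varepsilon^{-2}$, and it grows exponentially afterwards. The upper bound also applies to the asinh residual, with an extra term for slopes below the scale $\kappa$.

**Corollary 1.** *Suppose $A$ has $n$ rates, $\hat f$ is locally Lipschitz, and $|r_j(u)|\le\delta<\log2$ for all $u,j$. With $\varepsilon=e^\delta-1$,*

$$\|\hat u(t)-u(t)\|\le\sqrt{c^{-2n}-1}\,\|u_0-u_\infty\|+c^{-n}\,t\,\|\kappa\|\sinh\delta.$$

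The examples in Proposition 1 use widely separated rates. A bound on the stiffness ratio limits the error even when there are arbitrarily many rates.

**Proposition 2.** *Let $W_N(\varepsilon,S)$ be the supremum of $\mathcal E$ under (N), over all dimensions, all initial states and all $A$ with stiffness ratio at most $S$. For $0<\varepsilon<1$ and $S\ge1$,*

$$e^{-5}(S^\gamma-1)\le W_N(\varepsilon,S)\le2\left(\frac{S^\gamma}{1-\varepsilon^2}-1\right). \tag{4}$$

For small $\varepsilon$, the exponent is $\gamma\approx\varepsilon^2/4$. Up to a constant in the exponent, the two upper bounds together describe coordinatewise errors as well.

**Proposition 3.** *Let $W_C(\varepsilon,d,S)$ be the supremum of $\mathcal E$ under (C), over all initial states and all $A$ with dimension at most $d$ and stiffness ratio at most $S$. There is an absolute constant $a>0$ such that, for $0<\varepsilon\le1/2$, $d\ge2$ and $S\ge1$,*

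$$a\,\varepsilon^2\min\{d,1+\log S\}\le\log(1+W_C)\le3\,\varepsilon^2\min\{d,1+\log S\}. \tag{5}$$

All proofs are in Appendix A.

## 4 THE EXTREMAL NETWORK

The system behind Proposition 1(b) is a molecule with $n$ binding sites, each empty or occupied. Its $2^n$ configurations are the species. Fix a large $L$. For each $k$, at rate $L^{-k}$, sites $1,\dots,k$ are redrawn independently, each becoming occupied with probability $(1+\varepsilon)/2$. The network is reversible and conserves mass. All species start at equal concentration.

The sites relax one after another. While site $k$ relaxes, the learned field multiplies the net derivative of a species by $1+\varepsilon$ if site $k$ is occupied, and by $1-\varepsilon$ otherwise. In the limit of large $L$, each relaxation multiplies the total mass by $(1-\varepsilon^2)^{-1}$. The learned system reaches the correct equilibrium proportions with $(1-\varepsilon^2)^{-n}$ times the correct mass.

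This model passes several natural checks. It has production–rate form, with negative rates and with nonnegative production at nonnegative states. Its equilibria and its Jacobians at those equilibria are exact. Against exact targets, its mean squared asinh loss is at most $\log^2(1-\varepsilon)$ on every set of states.

Table 1: Worst normalized rollout distance $\sqrt{(1-\varepsilon^2)^{-n}-1}$, evaluated from Proposition 1.

| $\varepsilon$ | $n=2$ | $n=8$ | $n=20$ | $n=100$ |
|---|---|---|---|---|
| 0.01 | 0.014 | 0.028 | 0.045 | 0.100 |
| 0.1 | 0.142 | 0.289 | 0.472 | 1.32 |
| 0.3 | 0.456 | 1.06 | 2.37 | 112 |

Under (C), the growth requires a nonlinear learned field. A linear field satisfying (C) is $-DAu$ with $D$ constant, and then $(\hat u-u_\infty)^\top D^{-1}(\hat u-u_\infty)$ is nonincreasing. The distance to $u_\infty$ grows by a factor of at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$, for every $n$.

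## 5 DISCUSSION

On symmetric linear systems, relative accuracy gives a rollout guarantee that is uniform in time and in the size of the rates. Each additional rate multiplies the worst value of $1+\mathcal E$ by exactly $(1-\varepsilon^2)^{-1}$. No argument that uses only (C) and the number of rates can do better.

Anonymous (2027) shows that an exact trajectory can conceal a wrong spectrum. Section 4 shows a converse failure: an exact equilibrium spectrum and a uniformly small derivative loss can conceal an arbitrarily wrong trajectory. This gives a reason to follow derivative matching with a stage that constrains trajectories, even when the derivative fit generalizes to every state.

**Limitations:** The true system is linear and symmetric. The upper bounds do not cover the nonlinear benchmarks of Anonymous (2027), and they require accuracy along the learned rollout, which a small training loss does not ensure. The lower bounds are worst cases over smooth fields, and we do not claim that training produces these fields. Under (C), we determine the exact constant as a function of $n$, but the dependence on $d$ and $S$ only up to a constant in the exponent.

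## APPENDIX

## A ANALYSIS OF ROLLOUTS

We first pass from learned fields to time-dependent perturbations and prove a comparison lemma. We then establish both halves of Proposition 1, treat bounded stiffness ratios, and finally convert normwise examples into coordinatewise ones.

### A.1 Paths and fields

Call an absolutely continuous path *admissible* if, almost everywhere,

$$\hat u'=-A\hat u+e,\qquad \|e\|\le\varepsilon\|A\hat u\|. \tag{6}$$

Rollouts under (N) are admissible. Subtracting $u_\infty$ from both $\hat u$ and $u$ changes neither admissibility nor the error, so in upper bounds we may take $u_\infty=0$.

A path is admissible exactly when it solves

$$\hat u'=-(I+B(t))A\hat u,\qquad \|B(t)\|\le\varepsilon, \tag{7}$$

for some measurable $B$. To obtain (7) from (6), take $B=-e(A\hat u)^\top/\|A\hat u\|^2$, or $B=0$ where $A\hat u=0$. The next lemma lets us work with (7) in all lower bounds.

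**Lemma 1.** *Let $\hat u$ solve (7) on $[0,T]$ with $Au_0\ne0$. There are smooth autonomous fields satisfying (N), equal to $f$ near $\ker A$, whose rollouts from $u_0$ at time $T$ are arbitrarily close to $\hat u(T)$. If $B$ is diagonal, they satisfy (C).*

*Proof.* By truncation and mollification, approximate $B$ in $L^1$ by a smooth function with compact support in $(0,T)$. This preserves the norm bound and diagonality. By Gronwall's inequality, it changes $\hat u(T)$ arbitrarily little.

Points of $\ker A$ are constant solutions of (7), so by uniqueness the new path never meets $\ker A$. For $H(u)=u^\top Au$ we therefore have

$$\frac{d}{dt}H(\hat u)\le-2(1-\varepsilon)\|A\hat u\|^2<0.$$

Hence $t\mapsto H(\hat u(t))$ has a smooth inverse $\vartheta$ on a compact interval of positive numbers. Define $\hat f(u)=-(I+B(\vartheta(H(u))))Au$ when $H(u)$ lies in this interval, and $\hat f(u)=-Au$ otherwise. This field is smooth, satisfies the required condition, and generates the path. □

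### A.2 A comparison lemma

The constraint in (6) couples the modes. Integrating it against a weight $1/g$ separates them.

**Lemma 2.** *Let $g>0$, with $g$ and $1/g$ piecewise continuous and locally bounded. For each rate $\lambda$, let $X_\lambda>0$ be piecewise $C^1$, with only upward jumps and with $X_\lambda(0)\ge1$. Suppose that*

$$X_\lambda'\ge-2\lambda X_\lambda+g+\frac{\varepsilon^2\lambda^2X_\lambda^2}{g},\qquad \varepsilon^2\lambda X_\lambda\le2g. \tag{8}$$

*Put $X_0(t)=1+\int_0^tg$. Then every admissible path satisfies*

$$\|\hat u(t)\|^2\le\max_{\lambda}X_\lambda(t)\,\|u_0\|^2,\qquad \|\hat u(t)-e^{-tA}u_0\|^2\le\|u_0\|^2\int_0^tg,$$

*where the maximum is over the rates and $\lambda=0$.*

*Proof.* Note that $X_0$ satisfies (8) with $\lambda=0$. Let $\hat u_\lambda$ and $e_\lambda$ be the components in the eigenspace of $\lambda\ge0$, and define

$$J_\lambda(t)=\|\hat u_\lambda(0)\|^2+\int_0^t\frac{\|e_\lambda\|^2-\varepsilon^2\lambda^2\|\hat u_\lambda\|^2}{g}\,ds.$$

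By (6), $\sum_\lambda J_\lambda\le\|u_0\|^2$. The first inequality in (8) gives

$$\frac{d}{dt}\frac{\|\hat u_\lambda\|^2}{X_\lambda}\le\frac{2\langle\hat u_\lambda,e_\lambda\rangle}{X_\lambda}-\frac{g\|\hat u_\lambda\|^2}{X_\lambda^2}-\frac{\varepsilon^2\lambda^2\|\hat u_\lambda\|^2}{g}\le J_\lambda',$$

where the last step completes a square. Upward jumps of $X_\lambda$ only decrease the quotient. Thus $\|\hat u_\lambda\|^2\le X_\lambda J_\lambda$. In particular $J_\lambda\ge0$, and summing proves the first claim.

The second inequality in (8) now gives $J_\lambda'\ge\|e_\lambda\|^2/g-2\lambda J_\lambda$. Consequently

$$J_\lambda(t)\ge\int_0^te^{-2\lambda(t-s)}\frac{\|e_\lambda(s)\|^2}{g(s)}\,ds.$$

The error in this eigenspace is $\int_0^te^{-\lambda(t-s)}e_\lambda(s)\,ds$. By Cauchy–Schwarz, its squared norm is at most $J_\lambda(t)\int_0^tg$. Summing proves the second claim. □

### A.3 The upper bound for $n$ rates

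We need a weight with $1+\int g\le c^{-2n}$ for every placement of the rates. We construct it by feedback. At each time, the growth of $\log X_0$ is charged to the rate for which $\lambda X_\lambda$ is largest. A potential function shows that no rate is charged more than $\log(1/c^2)$ in total.

We use the Kamke–Müller comparison theorem (Walter, 1970) in the following form. Let $G$ be locally Lipschitz on the open positive orthant, with $G_i$ nondecreasing in $x_j$ for $j\ne i$. If $x'=G(x)$, $z'\ge G(z)$ and $x(0)\le z(0)$ coordinatewise, then $x\le z$ for as long as both exist.

*Proof of Proposition 1(a).* Let the rates be $\lambda_1,\dots,\lambda_n$. For $x\in(0,\infty)^n$, define

$$\ell(x)=\max_i\lambda_ix_i,\qquad y_i=\frac{\lambda_ix_i}{\ell(x)}\in(0,1],\qquad G_i(x)=y_i^2-2y_i+\varepsilon^2(1-x_i).$$

These functions are locally Lipschitz. Let $x(t)$ be the maximal solution of

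$$x'=\ell(x)G(x),\qquad x(0)=\mathbf 1.$$

We first show that each $x_i$ is nonincreasing. In the time $s=\int_0^t\ell$, the system is $dx/ds=G(x)$. Increasing $x_j$ for $j\ne i$ cannot increase $y_i$, and $y^2-2y$ decreases on $(0,1]$, so the comparison theorem applies. Since $G(\mathbf 1)\le0$, comparison with the constant $\mathbf 1$ gives $x(h)\le x(0)$ for $h\ge0$. Comparing the solution with its own time shift then gives $x(s+h)\le x(s)$, as claimed.

In the original time, $x_i\le1$ implies $x_i'\ge-2\lambda_ix_i$. The solution therefore stays positive and exists for all $t$.

Next set

$$X=\exp\Big(\varepsilon^2\int_0^t\ell\Big),\qquad g=X'=\varepsilon^2\ell X,\qquad X_{\lambda_i}=Xx_i.$$

Then $X_0=X$, and

$$X_{\lambda_i}'=X\ell\,(y_i^2-2y_i+\varepsilon^2)=\frac{\varepsilon^2\lambda_i^2X_{\lambda_i}^2}{g}-2\lambda_iX_{\lambda_i}+g.$$

Also $\varepsilon^2\lambda_iX_{\lambda_i}=y_ig\le g$. Hence (8) holds.

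It remains to bound $X$. Consider

$$\Psi=\sum_{i=1}^n\log(c^2+\varepsilon^2x_i),\qquad \Psi(0)=0,\qquad \Psi\ge n\log c^2.$$

Every term is nonincreasing. At each time some index has $y_i=1$, and for that index $x_i'=-\ell\,(c^2+\varepsilon^2x_i)$. Therefore

$$\Psi'\le-\varepsilon^2\ell=-(\log X)'.$$

It follows that $X\le e^{-\Psi}\le c^{-2n}$, and Lemma 2 gives (3). □

Since $X_{\lambda_i}\le X$, Lemma 2 also bounds the propagator $\Phi$ of (7):

$$\|\Phi(t,s)\|\le c^{-n}\qquad(t\ge s). \tag{9}$$

*Proof of Corollary 1.* The addition formula for $\sinh$ gives $\hat f_j=f_j\cosh r_j+(\kappa_j^2+f_j^2)^{1/2}\sinh r_j$. Hence

$$|\hat f_j-f_j|\le(e^\delta-1)|f_j|+\kappa_j\sinh\delta.$$

The rollout thus solves (7) with an added forcing of norm at most $\|\kappa\|\sinh\delta$. Apply (3) to the homogeneous solution and (9) to the forcing. □

### A.4 Attaining the bound

We find a two-species reaction in which one relaxation amplifies the state by exactly $1/c$. Tensor products then repeat this relaxation $n$ times without loss.

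*Proof of Proposition 1(b).* Define two unit vectors and a diagonal matrix by

$$p=\frac1{\sqrt2}\begin{pmatrix}\sqrt{1+\varepsilon}\\ \sqrt{1-\varepsilon}\end{pmatrix},\qquad q=\frac1{\sqrt2}\begin{pmatrix}\sqrt{1-\varepsilon}\\ \sqrt{1+\varepsilon}\end{pmatrix},\qquad D=\begin{pmatrix}1-\varepsilon&0\\0&1+\varepsilon\end{pmatrix}.$$

Then $p^\top q=c$, $Dp=cq$ and $D^2-2D+c^2I=0$. These identities give $D(p-cq)=c^2(p-q/c)$. Hence

$$w(s)=q/c+e^{-c^2s}(p-q/c)$$

solves $w'=-D(I-qq^\top)w$ and runs from $p$ to $q/c$.

On $(\mathbb R^2)^{\otimes n}$, let $\Pi_k=(qq^\top)^{\otimes k}\otimes I^{\otimes(n-k)}$. These are nested orthogonal projections. For $L\ge2$, put

$$A=\sum_{k=1}^nL^{-k}(I-\Pi_k),\qquad u_0=p^{\otimes n}.$$

The rates are the $n$ numbers $\sum_{j=k}^nL^{-j}$, and $\ker A$ is spanned by $q^{\otimes n}$. Thus

$$u_\infty=c^nq^{\otimes n},\qquad \|u_0-u_\infty\|^2=1-c^{2n}.$$

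In the concentrations $y_j=(q^{\otimes n})_ju_j$, this is the network of Section 4, and the total mass is $\langle q^{\otimes n},u\rangle$.

Let $D_k$ be the diagonal matrix that acts as $D$ on factor $k$ and as the identity on the others. Run (7) through phases $k=1,\dots,n$. Phase $k$ has length $L^{k+1/2}$ and uses $I+B=D_k$. With $t$ measured from the start of that phase, compare the solution with

$$v_k(t)=c^{-(k-1)}\,q^{\otimes(k-1)}\otimes w(L^{-k}t)\otimes p^{\otimes(n-k)}.$$

The terms of $A$ with $j<k$ annihilate $v_k$, and the term $j=k$ gives the equation for $w$. Therefore

$$v_k'+D_kAv_k=D_k\sum_{j>k}L^{-j}(I-\Pi_j)v_k=O(L^{-k-1}),$$

where constants depend only on $n$ and $\varepsilon$. This defect integrates to $O(L^{-1/2})$ over the phase. At the end of the phase, $v_k$ is within $O(e^{-c^2\sqrt L})$ of $c^{-k}q^{\otimes k}\otimes p^{\otimes(n-k)}$, which is $v_{k+1}(0)$ when $k<n$.

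The bound (9) is independent of $L$. Variation of constants therefore gives, at the end $T$ of the last phase,

$$\hat u(T)=c^{-n}q^{\otimes n}+O(L^{-1/2}).$$

The slowest rate is $L^{-n}$ and $T\ge L^{n+1/2}$, so $u(T)=c^nq^{\otimes n}+O(e^{-\sqrt L})$. As $L\to\infty$,

$$\frac{\|\hat u(T)-u(T)\|^2}{\|u_0-u_\infty\|^2}\longrightarrow\frac{(c^{-n}-c^n)^2}{1-c^{2n}}=c^{-2n}-1.$$

Lemma 1 supplies the smooth fields satisfying (C). Their rollouts follow the true dynamics after time $T$, so the gain in mass is permanent.

For the last claim, all the paths $v_k$ lie in the span $V$ of the $n+1$ vectors $q^{\otimes k}\otimes p^{\otimes(n-k)}$. Equivalently, $V$ is spanned by the $n+1$ nonzero eigenspace components of $u_0$. It is therefore invariant under $A$ and carries all $n$ rates. Replace $B$ by its orthogonal compression to $V$. This increases neither $\|B\|$ nor the defects above, so the argument applies within $V$ under (N). □

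### A.5 Bounded stiffness ratio

When many rates lie in a bounded range, a power weight is better than the feedback weight of A.3.

*Proof of the upper bound in Proposition 2.* Rescale time so that the rates lie in $[1,S]$. Put $\tau=1/S+(1+c)t$, and let $t_1$ be the time at which $\tau=1$. On $[0,t_1]$, take

$$X=2(S\tau)^\gamma,\qquad g=X'=\frac{(1-c)X}{\tau},\qquad X_\lambda=\frac{X}{1+\lambda\tau}.$$

Then $X_\lambda(0)\ge1$. Write $r=\lambda\tau$ and multiply the first inequality in (8) by $\tau(1+r)^2/X$. It becomes

$$(1-c)(1+r)-(1+c)r\ \ge\ -2r(1+r)+(1-c)(1+r)^2+(1+c)r^2,$$

and both sides equal $1-c-2cr$. Also $\varepsilon^2\lambda X_\lambda/g=(1+c)r/(1+r)\le2$.

For $t>t_1$, take

$$Y=2S^\gamma e^{-c^2(t-t_1)},\qquad g=\varepsilon^2Y,\qquad X_\lambda=Y/\lambda.$$

The jump in $X_\lambda$ at $t_1$ is upward. The first inequality in (8) reads $-c^2Y/\lambda\ge-c^2Y$, which holds because $\lambda\ge1$. The second is immediate. Finally,

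$$\int_0^\infty g=2S^\gamma-2+\frac{2\varepsilon^2S^\gamma}{c^2}=2\left(\frac{S^\gamma}{c^2}-1\right),$$

and Lemma 2 completes the proof. □

The remaining lower bounds come from one explicit family of paths.

**Lemma 3.** *Let $\nu$ have atoms of mass $\nu_k>0$ at $0=\lambda_0<\lambda_1<\dots<\lambda_n$, with $\nu_0=1$. Put $Z(s)=\int e^{-\lambda s}d\nu(\lambda)$, and suppose that*

$$(Z')^2\le\frac{1-c}{2}\,ZZ''\quad\text{on }[0,s_1]. \tag{10}$$

*Then $A=\operatorname{diag}(\lambda_0,\dots,\lambda_n)$ has a smooth admissible path whose normalized squared error at time $s_1/(2c)$ is at least*

$$\frac{(Z(0)/Z(s_1)-1)^2}{Z(0)-1}. \tag{11}$$

*Proof.* Take $\hat u_k(t)=\sqrt{\nu_k}\,e^{-c\lambda_kt}Z(0)/Z(2ct)$. Under the probabilities $\pi_k=\hat u_k^2/\|\hat u\|^2$, the first two moments of $\lambda$ are $m_1=-Z'/Z$ and $m_2=Z''/Z$, evaluated at $2ct$. The perturbation in (6) is $e_k=(2cm_1+(1-c)\lambda_k)\hat u_k$. Hence

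$$\frac{\|e\|^2-\varepsilon^2\|A\hat u\|^2}{\|\hat u\|^2}=4cm_1^2-2c(1-c)m_2\le0$$

by (10). The kernel coordinate moves from $1$ to $Z(0)/Z(s_1)$, while it stays at $1$ in the true solution. Also $\|u_0-u_\infty\|^2=Z(0)-1$. □

As $s_1\to\infty$, the quantity (11) tends to $Z(0)-1$. We therefore seek a measure of large total mass satisfying (10). The density $\lambda^{\gamma-1}$ on $(0,\infty)$ gives equality in (10), and we truncate it in a way that preserves the inequality.

*Proof of the lower bound in Proposition 2.* Fix $0<\theta<\gamma$. For a measure on $[0,\infty)$ with moments $M_k$, consider the inequality

$$M_1^2\le\frac{\theta}{1+\theta}M_0M_2. \tag{12}$$

It is unchanged by scaling the measure or its variable.

We first verify (12) for $\theta e^{z(1-x)}\big(x^{\theta-1}\mathbf 1_{(0,1)}dx+\delta_1\big)$ when $z\ge5$. Let $I_k$ be the moments of the density part. Integration by parts gives $(\theta+k)I_k=\theta+zI_{k+1}$. Writing $I_2=\theta\eta$, we obtain

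$$M_0=\frac{(1+\theta)^2+z+z^2\eta}{1+\theta},\qquad M_1=\frac{\theta(2+\theta+z\eta)}{1+\theta},\qquad M_2=\theta(1+\eta).$$

Thus (12) follows from

$$(1+\eta)\big((1+\theta)^2+z+z^2\eta\big)-(2+\theta+z\eta)^2=(1+z\eta)(z-3-2\theta)+\eta(1+\theta)^2\ge0.$$

Substituting $x=\lambda/S$ and $z=5+Ss$ shows that, for every $s\ge0$, (12) holds for

$$\theta e^{-(s+5/S)\lambda}\big(\lambda^{\theta-1}\mathbf 1_{(0,S)}d\lambda+S^\theta\delta_S\big).$$

The part on $(0,1)$ has mass at most one. Replace it by a unit atom at zero. This increases $M_0$ and decreases $M_1$. It also decreases $M_1/M_2$, since that ratio is at least one on the removed part and at most one on the rest. So (12) persists. The resulting measure is $e^{-s\lambda}\nu$, where

$$\nu=\delta_0+\theta e^{-5\lambda/S}\big(\lambda^{\theta-1}\mathbf 1_{(1,S)}d\lambda+S^\theta\delta_S\big).$$

Since $\theta/(1+\theta)<\gamma/(1+\gamma)=(1-c)/2$, the transform $Z$ of $\nu$ satisfies (10) strictly for all $s\ge0$. Moreover, $Z(0)-1\ge e^{-5}(S^\theta-1)$.

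Fix $s_1$ and move the mass of the density to a fine finite grid in $[1,S]$. As the grid is refined, $Z$, $Z'$ and $Z''$ converge uniformly on $[0,s_1]$, so Lemma 3 eventually applies. Use Lemma 1, and then refine the grid, let $s_1\to\infty$, and let $\theta\uparrow\gamma$, in that order. □

### A.6 Coordinatewise errors in bounded dimension

Proposition 3 needs an example with few rates, moderate separation and low dimension at once. Lemma 3 provides the first two properties.

**Lemma 4.** *The matrix $A=\operatorname{diag}(0,1,3,\dots,3^{n-1})$ has a smooth admissible path whose normalized squared error at some time exceeds $e^{n\varepsilon^2/8}-1$.*

*Proof.* Put $b=(1-c)/4\ge\varepsilon^2/8$ and $\lambda_k=3^{k-1}$ for $k\ge1$. Choose the masses so that $\nu_0+\dots+\nu_k=(1-b)^{-k}$. For $k\ge1$ we have $\nu_k=b(\nu_0+\dots+\nu_k)$, so $\pi_k=\nu_ke^{-\lambda_ks}/Z(s)\le b$ for all $s\ge0$. Using $\sum_{j<k}\lambda_j\le\lambda_k/2$,

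$$m_1^2=\sum_k\pi_k\lambda_k\Big(\pi_k\lambda_k+2\sum_{j<k}\pi_j\lambda_j\Big)\le2b\,m_2.$$

This is (10) for every $s_1$. Since $Z(0)=(1-b)^{-n}>e^{n\varepsilon^2/8}$, a large $s_1$ suffices. □

We now embed this example so that diagonal perturbations can imitate arbitrary ones.

**Lemma 5.** *There is an absolute integer $C_0$ such that, for every $k$, some $U\in\mathbb R^{C_0k\times k}$ satisfies $U^\top U=I$ and*

$$\sum_j|(Ux)_j|\,|(Uy)_j|\ge\tfrac12\|x\|\|y\|\qquad\text{for all }x,y\in\mathbb R^k.$$

*Proof.* Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^k$, and set

$$F(x,y)=\frac1N\sum_j|\xi_j^\top x|\,|\xi_j^\top y|,\qquad \Sigma=\frac1N\sum_j\xi_j\xi_j^\top.$$

For unit vectors with inner product $\rho$,

$$\mathbb EF(x,y)=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)\ge\tfrac2\pi.$$

Fix $\eta=0.01$. We use three standard facts (Vershynin, 2018, Chapters 2 and 4).

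- The summands are uniformly subexponential. Bernstein's inequality therefore gives $\mathbb P(|F-\mathbb EF|>\eta)\le2e^{-c_1N}$ for each pair of unit vectors, with $c_1>0$ absolute.
- The unit sphere has an $\eta$-net with at most $(3/\eta)^k$ points.
- A symmetric matrix $M$ satisfies $\|M\|\le(1-2\eta)^{-1}\max|x^\top Mx|$, with the maximum over that net.

For $N=C_0k$ with $C_0$ large, a union bound gives an outcome with $|F-\mathbb EF|\le\eta$ on all pairs of net points. Since $F(x,x)=x^\top\Sigma x$, this implies $\|\Sigma-I\|\le2\eta$. By Cauchy–Schwarz, $F$ is $\|\Sigma\|$-Lipschitz in each argument on the sphere. Hence

$$F(x,y)\ge2/\pi-\eta-2\eta(1+2\eta)>0.6$$

for all unit $x,y$. Let $U$ have rows $N^{-1/2}\xi_j^\top\Sigma^{-1/2}$. Then $U^\top U=I$, and the sum in the statement equals $F(\Sigma^{-1/2}x,\Sigma^{-1/2}y)\ge(0.6/1.02)\|x\|\|y\|$. □

*Proof of Proposition 3.* Write $m=\min\{d,1+\log S\}$. For $\varepsilon\le1/2$ we have $\log(1/c^2)\le\frac43\varepsilon^2$ and $\gamma\le\varepsilon^2$. Proposition 1(a) with $n\le d$ gives $\log(1+W_C)\le\frac43\varepsilon^2d$. Proposition 2 and the inequality $2x-1\le x^2$ give

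$$\log(1+W_C)\le2\gamma\log S+2\log(1/c^2)\le3\varepsilon^2(1+\log S).$$

This proves the upper bound.

For the lower bound, apply Lemma 4 with tolerance $\varepsilon/2$. It gives a matrix $A_0$ and a path $v'=-A_0v+e$ in $\mathbb R^{n+1}$ with $\|e\|\le\frac\varepsilon2\|A_0v\|$. Take $U$ from Lemma 5 with $k=n+1$. For fixed $x$, the compact convex set

$$\{U^\top BUx:\ B\text{ diagonal},\ \|B\|\le\varepsilon\}$$

has support function $y\mapsto\varepsilon\sum_j|(Ux)_j||(Uy)_j|\ge\frac\varepsilon2\|x\|\|y\|$. It therefore contains the ball of radius $\frac\varepsilon2\|x\|$ about zero.

Hence there is a diagonal $B(t)$ with $\|B(t)\|\le\varepsilon$ and $U^\top B(t)UA_0v(t)=-e(t)$. Choose the one of least Frobenius norm. This choice is measurable, because it is the pointwise limit as $K\to\infty$ of the minimizers of $\|B\|_F^2+K\|U^\top BUA_0v+e\|^2$ over the same set of matrices, and those minimizers are continuous in $t$.

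Let $A=UA_0U^\top$, which has the same rates as $A_0$, and solve (7) from $u_0=Uv(0)$. Both $U^\top\hat u$ and $v$ solve $x'=-(I+U^\top BU)A_0x$ from $v(0)$, so they coincide. Similarly $U^\top u(t)=e^{-tA_0}v(0)$. Since $U^\top$ is a contraction, the error of $\hat u$ is at least that of $v$. The initial distances to equilibrium agree. Lemma 1 now gives

$$\log(1+W_C)\ge\frac{n\varepsilon^2}{32}\qquad\text{whenever }C_0(n+1)\le d\text{ and }3^{n-1}\le S.$$

If $d\ge4C_0$, take $n=\min\{\lfloor d/C_0\rfloor-1,\ 1+\lfloor\log_3S\rfloor\}$, which is at least $m/(3C_0)$. If $2\le d<4C_0$, Proposition 1(b) with $n=1$ gives $\log(1+W_C)\ge\log(1/c^2)\ge\varepsilon^2\ge\varepsilon^2m/(4C_0)$. In both cases (5) holds with $a=1/(96C_0)$. □
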